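# Entrywise posterior contraction and rank recovery under Bayesian cumulative shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Increasing shrinkage priors for factor models are most useful when there are many variables. Yet the guarantee given by Legramanti, Durante and Dunson for their cumulative shrinkage process is full support, and hence weak consistency, in fixed dimension. We study the exact posterior under the same prior with $n$ observations, $p$ variables, a fixed truncation level, pervasive factors and unknown unequal error variances. If the spike $\theta_\infty$ is small enough, the posterior of the covariance matrix contracts in the sup-norm at rate $\{\log\max(n,p)/n\}^{1/2}$, for $p$ between $(\log n)^6$ and $\exp(n^{1/6})$. This rate is minimax when $p$ grows at least polynomially. We also study the number of active factors. When $p/n$ tends to zero or infinity, its posterior has a sharp transition at $\theta_\infty=2eb_\theta/\min(n,p)$, where $b_\theta$ is the scale of the slab. A spike of this order below the threshold recovers the true number. A spike above it, including a small fixed one, selects the largest number that the truncation allows.

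*Some key words:* Cumulative shrinkage process; Factor analysis; Minimax rate; Posterior contraction; Spike and slab

## 1 Introduction

A common way to handle an unknown number of latent factors is to fit too many and let the prior remove the surplus (Bhattacharya and Dunson, 2011). The cumulative shrinkage process of Legramanti et al. (2020) does so by assigning each column of the loading matrix to a spike or to a slab. Their Theorem 2 shows that the prior charges every sup-norm neighbourhood of the true covariance matrix, which gives weak consistency for fixed $p$. It provides no rate and does not cover growing $p$. Recovery of the number of factors is supported by simulations only, and the choice of the spike is known to be influential (Schiavon and Canale, 2020).

The prior has since been generalized by Frühwirth-Schnatter (2023) and Kowal and Canale (2023), the latter with asymptotic results for a sequence of normal means. For latent space models of networks, arXiv:2509.18580 bounds the selected dimension by a multiple of the true one. In factor models, contraction rates and results on the rank have been obtained for sparse loadings under priors designed for sparsity (Pati et al., 2014; Ohn and Kim, 2022; Ohn et al., 2023; Bhattacharya and Bhattacharya, 2026).

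Dense loadings raise other difficulties. Ma and Liu (2022) show that the posterior can inflate the loadings when $p\geq n$, and they restore consistency by changing the distribution of the factors and conditioning on the error variances. Chattopadhyay et al. (2024) and Mauri and Dunson (2026) analyse approximations in which the factors are replaced by spectral estimates. Kim and Lee (2026) obtain relative operator-norm rates under a different prior. To our knowledge, neither a minimax entrywise rate nor consistency for the number of factors has been established for the posterior in Definition 1.

We prove both. Theorem 1 shows that the sup-norm neighbourhoods of Legramanti et al. (2020) retain almost all the posterior mass when their radius shrinks at the minimax rate, even if $p$ is far larger than $n$. Theorem 2 gives conditions on the spike for and against recovery of the number of factors, which match when $p/n$ tends to zero or infinity.

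**Definition 1** (Legramanti et al., 2020). Let $y_i=\Lambda\eta_i+\epsilon_i$ $(i=1,\dots,n)$, with independent $\eta_i\sim N_H(0,I)$ and $\epsilon_i\sim N_p(0,\Sigma)$, where $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$. The cumulative shrinkage prior truncated at $H$ has independent $\sigma_j^2\sim\mathrm{InvGa}(a_\sigma,b_\sigma)$ and, with conditional independence at each level,
$$
(\lambda_{jh}\mid\theta_h)\sim N(0,\theta_h),\quad (\theta_h\mid c_h)\sim c_h\,\mathrm{InvGa}(a_\theta,b_\theta)+(1-c_h)\delta_{\theta_\infty},\quad (c_h\mid v)\sim\mathrm{Bern}\Big\{\prod_{l\le h}(1-v_l)\Big\},
$$
where $v_1,\dots,v_{H-1}$ are independent $\mathrm{Beta}(1,\alpha)$ and $v_H=1$. The covariance matrix is $\Omega=\Lambda\Lambda^T+\Sigma$, and the number of active factors is $H^*=\sum_hc_h\le H-1$.

The only feature of the stick-breaking construction that we use is that each label vector $c$ with $c_H=0$ has a fixed positive probability.

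## 2 General properties of the posterior

Let the $n\times p$ data matrix be $Y=M_0+\mathcal E$, where $M_0=\eta_0\Lambda_0^T$, the $n\times H_0$ matrix $\eta_0$ is standard Gaussian, and the rows of $\mathcal E$ are independent $N_p(0,\Sigma_0)$ and independent of $\eta_0$. Put $\Omega_0=\Lambda_0\Lambda_0^T+\Sigma_0$, with $\Sigma_0=\mathrm{diag}(\sigma_{0j}^2)$. Limits are taken as $n\to\infty$, and $p,\Lambda_0,\Sigma_0,\theta_\infty$ may depend on $n$. Write
$$
d=\min(n,p),\qquad N=\max(n,p),\qquad \ell=\log N,\qquad \varepsilon_n=(\ell/n)^{1/2}.
$$

**Condition 1.** The integers $1\le H_0<H$ and the positive numbers $\alpha,a_\theta,b_\theta,a_\sigma,b_\sigma$ are fixed, and $\theta_\infty\ge0$ is bounded. The rows $\lambda_{0j}$ of $\Lambda_0$ are uniformly bounded, and $\sigma_-\le\sigma_{0j}\le\sigma_+$ for constants $0<\sigma_-<\sigma_+$.

**Condition 2.** For a constant $\gamma>0$, $\Lambda_0^T\Lambda_0\succeq\gamma pI$. Moreover, $d\ge\ell^6$.

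The first part of Condition 2 is the usual assumption of pervasive factors (e.g., Chattopadhyay et al., 2024).

Let $D=\mathrm{diag}(\theta_1,\dots,\theta_H)$ and write $\Lambda=UD^{1/2}$, where $U$ is standard Gaussian a priori. Put
$$
W=\eta D^{1/2},\qquad M=\eta\Lambda^T=WU^T .
$$
The $j$th rows of $\Lambda$ and $U$ are $\lambda_j$ and $u_j$, and the $j$th columns of $Y$ and $M$ are $Y_j$ and $M_j$. We write $s_i(\cdot)$ for the $i$th largest singular value, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ for the operator, Frobenius and entrywise supremum norms.

Unless stated otherwise, probabilities refer to the joint law of the data and one draw from the posterior $\Pi(\cdot\mid Y)$. Inequalities between random quantities are asserted with probability tending to one. The constants denoted by $C$, or implied by $\lesssim$, depend only on the constants in the assumptions. All proofs are in the Appendix.

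We begin with a coarse localization, obtained by the methods of Ghosal et al. (2000) and Walker and Hjort (2001). Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $\Omega_0^{-1}\Omega$, and let $\chi(\mu)=\log\{(1+\mu)/(2\mu^{1/2})\}$.

**Lemma 1.** Assume Condition 1. For large $n$, outside a set of data of probability at most $N^{-5}$, the following hold with posterior probability at least $1-N^{-1}$:

(a) $\sum_i\chi(\mu_i)\le Cp\ell/n$;

(b) $\|Y\Omega^{-1/2}\|^2\le C(n+p\ell)$;

(c) $\|U\|_F^2\le Cp\ell$, $\min_j\sigma_j^2\ge N^{-2}$, and $\theta_h\ge N^{-2}$ whenever $c_h=1$;

(d) if $p\ge4H$, then $s_H(U_G)\ge N^{-C}$ for every submatrix $U_G$ formed by at least $p/2$ rows.

Part (a) does not give consistency when $p\ge n$. It is, however, enough to predict any two variables from the others. This leads to entrywise control, through a posterior version of the leave-one-out technique used for spectral estimators (Abbe et al., 2020).

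**Proposition 1.** Under Conditions 1–2, $\max_j\|u_j\|^2\lesssim\ell$ and $\|M^TM/n+\Sigma-\Omega_0\|_\infty\lesssim\varepsilon_n$.

In particular, $\sigma_j^2$ and $\|M_j\|^2/n$ are uniformly bounded. This allows us to locate $x_i=s_i(M)^2/(np)$, for $i=1,\dots,H$.

**Lemma 2.** Under Conditions 1–2, $\|M-M_0\|^2\lesssim N\ell$ and $\|\eta\|^2\lesssim N\ell$. Hence $\gamma-o(1)\le x_i\le C$ for $i\le H_0$, and $x_i\lesssim\ell/d$ for $i>H_0$. If $\theta_\infty\ge N^{-2}$, then also $x_H\ge N^{-C}$.

The likelihood depends on $(\eta,\Lambda)$ only through $M$, so the prior alone decides how $M$ is split between the two. To pass from $M^TM/n$ to $\Lambda\Lambda^T$ we need to control $\eta^T\eta/n-I$, the quantity responsible for the inflation found by Ma and Liu (2022). The next two results do this by conditioning on the orbits of a group, as in the generalized Gibbs steps of Liu and Sabatti (2000).

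**Proposition 2.** Assume Conditions 1–2. Let $(F,m)$ be $(\eta,n)$ or $(U,p)$, and put $\Gamma=F^TF/m-I$.

(a) On the event $c_h=c_l=1$, we have $\Gamma_{hl}=-2b_\theta(m\theta_h)^{-1}1(h=l)+O_P(m^{-1/2})$.

(b) On the event $0<\theta_l\le\theta_h/2$, we have $|\Gamma_{hl}|\le O_P(m^{-1/2})(1+\|\Gamma\|)^{1/2}$.

For the labels we use a variational principle. Let $\phi(x)=x-1-\log x$. For an $m\times H$ matrix $F$, put $\psi(F)=(m/2)\sum_i\phi\{s_i(F)^2/m\}$, and define
$$
\Phi=\psi(\eta)+\psi(U)+\sum_h\frac{c_hb_\theta}{\theta_h},\qquad r(z)=\frac12\min_{\xi>0}\{d\,\phi(z/\xi)+N\phi(\xi)\}.
$$
Convexity of $\phi\circ\exp$, and the choice $\xi=1$, give
$$
d\,\phi(z^{1/2})\le r(z)\le d\,\phi(z)/2. \tag{1}
$$
The costs of explaining the $i$th singular value by the spike and by the slab are
$$
K_i(0)=r(x_i/\theta_\infty),\qquad K_i(1)=\min_{\theta>0}\{r(x_i/\theta)+b_\theta/\theta\}.
$$
Let $K^*$ be the minimum of $\sum_iK_i(c_i')$ over the vectors $c'\in\{0,1\}^H$ having at least one zero. Order the variances as $\theta_{(1)}\ge\dots\ge\theta_{(H)}$, let $c_{(i)}$ be the corresponding labels, and put $z_i=x_i/\theta_{(i)}$.

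**Proposition 3.** Under Conditions 1–2, if $\theta_\infty\ge N^{-2}$, then $K^*\lesssim d\ell+\ell/\theta_\infty$ and
$$
K^*\le\sum_iK_i(c_{(i)})\le\sum_i\Big\{r(z_i)+\frac{c_{(i)}b_\theta}{\theta_{(i)}}\Big\}\le\Phi\le K^*+C(\ell+K^*/n). \tag{2}
$$

When $\theta_\infty\gtrsim1/d$, all the terms in (2) are within $C\ell$ of each other. The posterior therefore classifies each singular value by solving a scalar problem. A similar separation is known for variational approximations to matrix factorization (Nakajima et al., 2013).

## 3 Posterior concentration in Gaussian factor models

### 3.1 Contraction of the covariance matrix

**Theorem 1.** Assume Conditions 1–2 and $0\le\theta_\infty\le(d\ell^3)^{-1/2}$. There is a constant $C$ such that
$$
E\,\Pi\Big[\|\Omega-\Omega_0\|_\infty>C\Big\{\frac{\log\max(n,p)}{n}\Big\}^{1/2}\ \Big|\ Y\Big]\to0.
$$
If $\log n\lesssim\log p$, no estimator has a faster rate uniformly over the parameters allowed by these conditions. If instead $p<\ell^6$, Condition 1 alone gives contraction in the sup-norm at rate $p^{1/2}\varepsilon_n$.

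The last statement covers the setting of Legramanti et al. (2020), with $p$ and $\theta_\infty$ fixed, and does not need their assumption $E(\theta_h)<\infty$. Since $\|\Omega_0\|\ge\gamma p$, the first statement also gives $\|\Omega-\Omega_0\|/\|\Omega_0\|\lesssim\varepsilon_n$. The sequence of true parameters is arbitrary, so the convergence is uniform over them.

### 3.2 Recovery of the number of factors

By Proposition 3, the behaviour of $H^*$ depends on the surplus singular values, for which we need a sharper bound than Lemma 2. Put
$$
\delta=0\ \text{ if }d/N\to0,\qquad\delta=9\sigma_+^2\ \text{ otherwise.}
$$

**Lemma 3.** Under Conditions 1–2, if $1/d\lesssim\theta_\infty\le\ell^2/d$, then $\|\Sigma-\Sigma_0\|_\infty=o_P(1)$ and $d\,x_{H_0+1}\le\delta+o_P(1)$.

**Theorem 2.** Assume Conditions 1–2, $\theta_\infty\le\gamma/2$ and $\min(n,p)\,\theta_\infty\to t\in(0,\infty]$. Let $g(z)=2\max\{z,(2z)^{1/2}\}$.

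(i) If $t\exp\{g(\delta/t)\}<2eb_\theta$, then $E\,\Pi(H^*=H_0\mid Y)\to1$.

(ii) If $t>2eb_\theta\exp[g\{\delta/(2b_\theta)\}]$, then $E\,\Pi(H^*=H-1\mid Y)\to1$.

In particular, if $p/n\to0$ or $p/n\to\infty$, the limit of $H^*$ is $H_0$ for $t<2eb_\theta$ and $H-1$ for $t>2eb_\theta$.

The constant has a simple interpretation. A nearly empty column with variance $\theta$ receives weight proportional to $\theta^{-d/2}$, and the slab multiplies this by about $\exp(-b_\theta/\theta)$. The product is largest at $\theta=2b_\theta/d$, where it equals $(2eb_\theta/d)^{-d/2}$. Once $\theta_\infty>2eb_\theta/d$, the slab explains an empty column better than the spike does.

### 3.3 Tuning the spike

Theorem 2(ii) applies to every fixed $\theta_\infty\in(0,\gamma/2]$, whatever the ratio $p/n$. With such a spike, $H^*$ is inconsistent as soon as $H\ge H_0+2$. For the values $b_\theta=2$ and $\theta_\infty=0.05$ used by Legramanti et al. (2020), the threshold corresponds to $\min(n,p)\approx217$, whereas their experiments have $\min(n,p)\le100$. For $1/d\ll\theta_\infty\le(d\ell^3)^{-1/2}$, the covariance matrix is estimated at the rate of Theorem 1 although $H^*$ tends to $H-1$.

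The choice $\theta_\infty=2b_\theta/\min(n,p)$ gives both the rate of Theorem 1 and recovery of $H_0$. This holds for every $b_\theta$ if $p/n$ tends to zero or infinity, and for every behaviour of $p/n$ if $b_\theta>36\sigma_+^2$.

These results concern the posterior at a fixed truncation level. They do not cover $H=p+1$ or the adaptive sampler. Theorem 2 also leaves open the case $d\theta_\infty\to0$ and, when $p$ and $n$ are of the same order, the values of $t$ satisfying neither (i) nor (ii).

## Appendix

We use two elementary facts. Let $q_0$ and $q$ be the densities of $N(m_0,\Psi_0)$ and $N(m,\Psi)$, with $\Psi_0\succeq\sigma_-^2I$ and $\|\Psi-\Psi_0\|_F\le\sigma_-^2/4$. Direct integration gives
$$
\log\int q_0^2/q\lesssim\|m-m_0\|^2+\|\Psi-\Psi_0\|_F^2. \tag{A1}
$$
Next, for any density $q_0$, let the mixture $\bar q$ give weight at least $w$ to densities with $\int q_0^2/q\le L$. By convexity $\int q_0^2/\bar q\le L/w$, so that under $q_0$
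$$
\mathrm{pr}(q_0/\bar q>N^{10}L/w)\le N^{-10}. \tag{A2}
$$

**Proof of Lemma 1.** Each exceptional set of data in this proof has probability $O(N^{-10})$. We may assume $\|Y\Omega_0^{-1/2}\|\le3N^{1/2}$, and hence $\|Y\|\lesssim N$. Let $R(\Omega)$ be the likelihood ratio of $\Omega$ to $\Omega_0$.

Consider the event that the first $H_0$ columns are in the slab with $\theta_h\in[1,2]$, the others are in the spike, and all the entries of $\Lambda$ and $\Sigma$ are within $N^{-4}$ of those of $[\Lambda_0,0]$ and $\Sigma_0$. It has prior probability at least $e^{-Cp\ell}$, and on it $\|\Omega-\Omega_0\|_F\le N^{-1}$. By (A1)–(A2), we may assume
$$
\int R\,d\Pi\ge e^{-C_1p\ell}. \tag{A3}
$$
Since $E\int_BR\,d\Pi=\Pi(B)$, Markov's inequality shows that a fixed set $B$ of prior probability at most $e^{-(C_1+20)p\ell}$ has posterior probability at most $N^{-10}$.

This proves (c), by chi-squared tails and because an inverse-gamma variable is below $N^{-2}$ with probability at most $e^{-N^2/C}$. For (d), $s_H(U_G)$ is at least $H^{-1/2}$ times the least distance from a column to the span of the others. Each squared distance is chi-squared with at least $p/4$ degrees of freedom. The prior probability that $s_H(U_G)\le x$ for some $G$ is thus at most $2^pH(H^{1/2}x)^{p/4}$, which is small enough for $x=N^{-C}$.

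Let $\mathcal F$ be the set of matrices $\Omega'=L'+\Sigma'$, where $L'\succeq0$ has rank at most $H+1$ and $\Sigma'\succeq N^{-2}I$ is diagonal. Then $\Omega'^{-1}=\Sigma'^{-1}-BB^T$ for a $p\times(H+1)$ matrix $B$ with entries bounded by $N$. Round $\Sigma'^{-1}$ and $B$ to a grid of mesh $N^{-9}$ and add $N^{-5}I$ to the result. This gives a fixed family of at most $e^{Cp\ell}$ positive definite matrices $P$, such that each $\Omega'\in\mathcal F$ satisfies
$$
\Omega'^{-1}\preceq P\preceq\Omega'^{-1}+2N^{-5}I
$$
for one of them. For this $P$, we have $R(\Omega')\le R(P^{-1})\exp(N^{-5}\|Y\|_F^2)\le eR(P^{-1})$. By Markov's inequality and a union bound, we may assume
$$
\sup\nolimits_{\mathcal F}R\le e^{C_2p\ell}. \tag{A4}
$$

On $\mathcal F$ we have $R\le e^{C_2p\ell/2}R^{1/2}$, while $E(R^{1/2})=\exp\{-(n/2)\sum_i\chi(\mu_i)\}$. Integrating over the set where (a) fails, and using Markov's inequality and (A3), proves (a).

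By (A3), the set where $R<e^{-(C_1+20)p\ell}$ has posterior probability at most $N^{-20}$. Take $\Omega$ outside this set and satisfying (c). Let $\hat\mu$ be the largest eigenvalue of $\Omega^{-1/2}Y^TY\Omega^{-1/2}/n$, with unit eigenvector $w$. If $\hat\mu>1$, then $\Omega'=\Omega+(\hat\mu-1)\Omega^{1/2}ww^T\Omega^{1/2}$ lies in $\mathcal F$, and $\log\{R(\Omega')/R(\Omega)\}=n\phi(\hat\mu)/2$. Hence (A4) gives $n\phi(\hat\mu)\lesssim p\ell$, which proves (b). $\square$

**Proof of Proposition 1.** Fix a pair $J$ of variables, and let $Y'$ be the data on the other $p-2$. Let $q_0$ be the true conditional density of $Y_J$ given $Y'$, and let $\bar q$ be the Bayesian predictive density. We first show that, uniformly in $J$,
$$
\mathrm{pr}\{q_0(Y_J)>N^{C_3}\bar q(Y_J)\}\le2N^{-5}. \tag{A5}
$$
While proving (A5), matrices without the subscript $J$ refer to the other $p-2$ variables. Their marginal prior is that of Definition 1, so Lemma 1 applies to the posterior given $Y'$. Fix a parameter satisfying its conclusions. Given $Y'$, the pair $(U_J,\Sigma_J)$ is independent of this parameter and follows its prior.

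*A set of well-estimated variances.* Order the ratios $\sigma_j^2/\sigma_{0j}^2$ as $\nu_1\ge\nu_2\ge\cdots$. Apply the Courant–Fischer formula to $x^T\Omega x/x^T\Omega_0x$, using coordinate subspaces intersected with the kernel of $\Lambda_0^T$ or of $\Lambda^T$. This gives $\mu_{j+H}\le\nu_j\le\mu_{j-H_0}$ whenever the indices exist. The function $\chi$ decreases on $(0,1]$ and increases on $[1,\infty)$. After discarding the $H_0$ largest and $H$ smallest ratios, we therefore have $\sum\chi(\nu_j)\lesssim p\ell/n$.

Discard also the ratios outside $[1/2,2]$, of which there are $O(p\ell/n)$. The remaining set $G$ contains all but $o(p)$ of the variables, and
$$
\sum_{j\in G}(\sigma_j^2-\sigma_{0j}^2)^2\lesssim p\ell/n,\qquad\Lambda_{0G}^T\Lambda_{0G}\succeq\gamma pI/2.
$$
Let $V_0$ be the $(p-2)\times2$ matrix equal to $\Lambda_{0G}(\Lambda_{0G}^T\Lambda_{0G})^{-1}\Lambda_{0J}^T$ on the rows in $G$, and zero elsewhere. Its entries are $O(1/p)$, and $V_0^T\Lambda_0=\Lambda_{0J}$.

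*Comparison of conditional laws.* If $U_J=V^TU$ for some $V$, then $\Lambda_J=V^T\Lambda$. Given $Y'$, the rows of $Y_J$ are then independent Gaussian vectors, with mean matrix and common covariance
$$
Y'(V-\Omega^{-1}\Sigma V),\qquad\Sigma_J+V^T(\Sigma-\Sigma\Omega^{-1}\Sigma)V. \tag{A6}
$$
The same formulas with $V_0$ and the true parameters describe $q_0$. We claim that, for $V=V_0$ and $\Sigma_J=\Sigma_{0J}$, the means differ from the true ones by $O(\ell^{1/2})$ and the covariances by $O(\varepsilon_n)$, in Frobenius norm. Choose $c_0\in(0,1)$ so small that $p\ell<c_0n$ and Lemma 1(a) force all the $\mu_i$ into $[1/2,2]$.

Suppose that $p\ell\ge c_0n$. Since $\Sigma\Omega^{-1}\Sigma\preceq\Sigma$, Lemma 1(b) gives
$$
\|Y'\Omega^{-1}\Sigma V_0\|_F^2\le\|Y'\Omega^{-1/2}\|^2\,\mathrm{tr}(V_0^T\Sigma V_0)\lesssim(n+p\ell)/p\lesssim\ell.
$$
The same bound holds at the true parameter. The covariances differ by $O(1/p)=O(\varepsilon_n)$.

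Suppose that $p\ell<c_0n$, and put $B=(\Omega^{-1}\Sigma-\Omega_0^{-1}\Sigma_0)V_0$. Lemma 1(a) gives $\|\Omega_0^{1/2}\Omega^{-1}\Omega_0^{1/2}-I\|\lesssim p^{1/2}\varepsilon_n$, so
$$
\|\Omega_0^{1/2}B\|_F\lesssim p^{1/2}\varepsilon_n\|\Sigma V_0\|_F+\|(\Sigma-\Sigma_0)V_0\|_F\lesssim\varepsilon_n.
$$
The means differ by $\|Y'B\|_F\lesssim n^{1/2}\varepsilon_n$. The covariances differ by
$$
V_0^T(\Sigma-\Sigma_0)(I-\Omega_0^{-1}\Sigma_0)V_0-V_0^T\Sigma B=O(\varepsilon_n).
$$
This proves the claim.

By Lemma 1(d), every $U_J$ within distance $N^{-C}$ of $V_0^TU$ equals $V^TU$ for some $V$ supported on $G$ with $\|V-V_0\|_F\le N^{-2}$. By (A6) and $\|Y'\|\lesssim N$, the claim persists for such $V$ and for $\|\Sigma_J-\Sigma_{0J}\|\le N^{-1}$. These values of $(U_J,\Sigma_J)$ have prior probability at least $N^{-C}$, because $\|V_0^TU\|_F^2\lesssim\ell$ by Lemma 1(c). For each of them, (A1) applied to the $n$ rows gives $\int q_0^2/q\le N^C$. Now (A2) yields (A5).

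*Change of measure.* Let $Q_J$ be the law under which $Y'$ has its true distribution, $Y_J$ is drawn from $\bar q$, and the parameters and $\eta$ are drawn from the full posterior. By (A5), any event $\mathcal A$ satisfies
$$
\mathrm{pr}(\mathcal A)\le2N^{-5}+N^{C_3}Q_J(\mathcal A).
$$
Under $Q_J$, for $j\in J$, the vector $u_j$ is standard Gaussian and $Y_j=M_j+\sigma_jZ_j$, where the $Z_j$ are independent standard Gaussian vectors, independent of $(M,\Sigma)$. Put $\tilde\Omega=M^TM/n+\Sigma$. As $\ell=o(n)$, Gaussian and Bernstein tail bounds show that, with $Q_J$-probability at least $1-N^{-C_3-5}$,
$$
\|u_j\|^2\le C\ell,\qquad|Y_j^TY_k/n-\tilde\Omega_{jk}|\le C\varepsilon_n(\tilde\Omega_{jj}\tilde\Omega_{kk})^{1/2}\qquad(j,k\in J).
$$
A union bound over $J$ shows that these inequalities hold for all $j,k$ under the original law. Bernstein's inequality also gives $\|Y^TY/n-\Omega_0\|_\infty\lesssim\varepsilon_n$. The case $j=k$ now shows that $\max_j\tilde\Omega_{jj}\lesssim1$, and the result follows. $\square$

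**Proof of Lemma 2.** Given $(Y,\Lambda,\Sigma)$, the matrix $\eta$ is Gaussian with mean $Y\Omega^{-1}\Lambda$ and independent rows of covariance $I-\Lambda^T\Omega^{-1}\Lambda$. Since $\|\Omega^{-1/2}\Lambda\|\le1$, Lemma 1(b) gives $\|\eta\|^2\lesssim N\ell$. The same conditional law can be written as
$$
M\Sigma^{-1/2}=Y\Sigma^{-1/2}A+ZA^{1/2},\qquad A=I-\Sigma^{1/2}\Omega^{-1}\Sigma^{1/2}, \tag{A7}
$$
with $Z$ standard Gaussian and independent of $(Y,\Lambda,\Sigma)$. Here $0\preceq A\preceq I$ and $A$ has rank at most $H$, so $\|ZA^{1/2}\|\le\{1+o(1)\}n^{1/2}$. It follows that
$$
\|(Y-M)\Sigma^{-1/2}\|\le\|Y\Omega^{-1/2}\|+\|ZA^{1/2}\|\lesssim(N\ell)^{1/2}.
$$
Since $\|\Sigma\|\lesssim1$ and $\|\mathcal E\|^2\lesssim N$, we obtain $\|M-M_0\|^2\lesssim N\ell$. Weyl's inequality and $np=Nd$ give the first two bounds on the $x_i$.

Let $\theta_\infty\ge N^{-2}$. Write $A=Q\Delta Q^T$, where $Q$ has $H$ orthonormal columns and $\Delta$ is diagonal with entries $\tau_i/(1+\tau_i)$, for $\tau_i=s_i(\Sigma^{-1/2}\Lambda)^2$. These entries are at least $N^{-C}$ by Lemma 1(c)–(d). By (A7), $M\Sigma^{-1/2}Q\Delta^{-1/2}$ is conditionally a fixed matrix plus an $n\times H$ standard Gaussian matrix. The squared distance from each column to the span of the others is conditionally noncentral chi-squared with $n-H+1$ degrees of freedom. Its least singular value therefore exceeds one. As $\min_j\sigma_j^2\ge N^{-2}$, we conclude that $x_H\ge N^{-C}$. $\square$

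**Proof of Proposition 2.** Suppose that an angle $\vartheta$ has density proportional to $k(\rho|\sin\vartheta|)$, where $k$ is positive and nonincreasing. For all $\rho\ge0$ and $x>0$,
$$
\mathrm{pr}(\rho|\sin\vartheta|>x)\le\frac\pi2\int_{2x/\pi}^\infty k\Big/\int_0^xk. \tag{A8}
$$
Indeed, we may take $\rho>x$ and $\vartheta\in[0,\pi/2]$. The event implies $\vartheta>x/\rho$. It remains to use $\sin\vartheta\ge2\vartheta/\pi$ in the numerator and $\sin\vartheta\le\vartheta$ in the normalizing constant.

Let $X=FD^{1/2}$, which is $W$ or $\Lambda$. A priori its columns satisfy $(X_h\mid\theta_h)\sim N_m(0,\theta_hI)$. Integrate out $U$ if $X=W$, and $\eta$ if $X=\Lambda$. The likelihood then depends only on $XX^T$ and $\Sigma$.

For a slab column, the posterior law of $(\|X_h\|^2+2b_\theta)/\theta_h$ given $X$ is therefore $\chi^2_{m+2a_\theta}$. This proves (a) for $h=l$.

For distinct slab columns, integrate out $\theta_h$ and $\theta_l$. Condition on the other variables and on the orbit of $(X_h,X_l)$ under rotations of the pair, along which the likelihood is constant. The determinant $\Delta$ of the corresponding $2\times2$ block of $X^TX+2b_\theta I$ is constant on the orbit, and $X_h^TX_l=\rho\sin2\vartheta$ for some $\rho$ and a suitable origin of the angle. The density of $\vartheta$ is proportional to
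$$
\{(\|X_h\|^2+2b_\theta)(\|X_l\|^2+2b_\theta)\}^{-a_\theta-m/2}=(\Delta+\rho^2\sin^22\vartheta)^{-a_\theta-m/2}.
$$
Apply (A8) to $2\vartheta$ with $k(s)=(1+s^2/m)^{-a_\theta-m/2}$, which lies between $e^{-Cs^2}$ and $(1+s^2/2)^{-1}$. This gives $(X_h^TX_l)^2=O_P(1)\Delta/m$. The diagonal case gives $\Delta=O_P(1)m^2\theta_h\theta_l$, and (a) follows.

For (b), condition also on $\theta_h$ and $\theta_l$. Let $\tau$ and $\tau+\rho$, with $\rho\ge0$, be the eigenvalues of the Gram matrix of the pair. For a suitable origin, $\|X_l\|^2=\tau+\rho\sin^2\vartheta$, and the density of $\vartheta$ is proportional to $\exp\{-(\theta_l^{-1}-\theta_h^{-1})\rho\sin^2\vartheta/2\}$. By (A8), $\rho\sin^2\vartheta=O_P(1)\theta_l$. Hence
$$
(X_h^TX_l)^2\le\rho^2\sin^2\vartheta\le O_P(1)\theta_l(\|X_h\|^2+\|X_l\|^2)\le O_P(1)\,m\theta_h\theta_l(1+\|\Gamma\|).\qquad\square
$$

**Proof of Proposition 3.** Work on the event concerning the $x_i$ in Lemma 2. For $i\le H_0$, $K_i(1)\le b_\theta/x_i\lesssim1$. For $i>H_0$, (1) gives $K_i(0)\lesssim d\ell+\ell/\theta_\infty$. This bounds $K^*$. The first two inequalities in (2) hold by definition.

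For the third we use the Gel'fand–Naimark theorem (Bhatia, 1997, Theorem III.4.5). It states that, for invertible square matrices $A$ and $B$, the vector $\{\log s_i(AB)-\log s_i(B)\}_i$ is majorized by $\{\log s_i(A)\}_i$. By transposition, the roles of the factors can be exchanged. Reduce $\eta$ and $U$ to square matrices by QR decompositions, and put $\rho_i=s_i(D^{1/2}U^T)^2/p$. Two applications of the theorem, with the convexity of $\phi\circ\exp$, give
$$
\psi(\eta)\ge\frac n2\sum_i\phi(x_i/\rho_i),\qquad\psi(U)\ge\frac p2\sum_i\phi(\rho_i/\theta_{(i)}). \tag{A9}
$$
The two arguments of $\phi$ have product $z_i$, so $\psi(\eta)+\psi(U)\ge\sum_ir(z_i)$.

For the last inequality, note that the posterior of $(\eta,\Lambda,\theta,c)$ given $M$ equals its prior given $M$. Let $M=PSQ^T$ be a singular value decomposition, with $S$ of order $H$. The factorizations of $M$ are
$$
\eta=n^{1/2}PT,\qquad\Lambda=n^{-1/2}QS(T^{-1})^T,\qquad T\in GL(H).
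$$
The measure $\det(\eta^T\eta)^{-n/2}\det(\Lambda^T\Lambda)^{-p/2}\,d\eta\,d\Lambda$ is invariant under the action $(\eta,\Lambda)\mapsto(\eta T,\Lambda(T^{-1})^T)$. It is therefore the product of a measure on $M$ and Haar measure on $T$. With respect to it, the prior density of $(\eta,\Lambda)$ given $\theta$ is $\exp\{-\psi(\eta)-\psi(U)\}$, up to a factor depending only on $n,p,H$. Thus the law of $(T,\theta,c)$ given $M$ is proportional to $e^{-\Phi}d\nu$, where
$$
d\nu=\frac{dT}{|\det T|^{H}}\,\Pi(c)\prod_{h:c_h=1}\frac{b_\theta^{a_\theta}}{\Gamma(a_\theta)}\theta_h^{-a_\theta-1}\,d\theta_h .
$$

We next bound the normalizing constant. A minimizer $\theta$ in the definition of $K_i(1)$ is at least $x_i$. It is at most $N^C$, by (1) and $K_i(1)\le r(x_i)+b_\theta\lesssim d\ell$. A minimizer $\xi$ in the definition of $r(z)$ lies between $1$ and $z$. Hence $\Phi$ takes the value $K^*$ at a point where $T$ is a diagonal matrix times a permutation matrix, the permutation placing a spike in column $H$. At this point $T$, $D$, $S$ and their inverses have norms at most $N^C$. Since $\Phi$ is a sum of traces and log-determinants, it changes by at most one on a ball of radius $N^{-C'}$ around the point. Therefore $\int e^{-\Phi}d\nu\ge N^{-C}e^{-K^*}$.

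On the other hand, with $\kappa=2H/n$, dropping the nonnegative term $\psi(U)$ gives
$$
\int e^{-\kappa\Phi}d\nu\lesssim\kappa^{-a_\theta H}\int|\det T|^{H}e^{-H\|T\|_F^2}\,dT\le N^C.
$$
It follows that $\mathrm{pr}(\Phi>x\mid M)\le N^C\exp\{K^*-(1-\kappa)x\}$ for all $x$, which completes the proof. $\square$

**Proof of Theorem 1.** Let $\Gamma=\eta^T\eta/n-I$. By Proposition 1,
$$
\max_{j,k}|\Omega_{jk}-\Omega_{0jk}+\lambda_j^T\Gamma\lambda_k|\lesssim\varepsilon_n,\qquad\max_j\lambda_{jh}^2\lesssim\theta_h\ell. \tag{A10}
$$
We first check that
$$
\theta_\infty\ell\|\Gamma\|\lesssim\varepsilon_n. \tag{A11}
$$
If $\theta_\infty<N^{-2}$, this follows from $\|\eta\|^2\lesssim N\ell$. Otherwise Proposition 3 gives $\psi(\eta)\lesssim d\ell+\ell/\theta_\infty$. Since $\|\Gamma\|\lesssim\{\psi(\eta)/n\}^{1/2}+\psi(\eta)/n$,
$$
\theta_\infty\ell\|\Gamma\|\lesssim\varepsilon_n\big(\theta_\infty\ell d^{1/2}+\ell\theta_\infty^{1/2}\big)+(\theta_\infty d+1)\ell^2/n\lesssim\varepsilon_n,
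$$
where we used $\theta_\infty\le(d\ell^3)^{-1/2}$ and $n\ge d\ge\ell^6$.

Put $L=\max_j\|\lambda_j\|$ and consider the $H^2$ terms $\lambda_{jh}\Gamma_{hl}\lambda_{kl}$. If both columns are in the slab, Proposition 2(a) and (A10) bound the term by $O_P(n^{-1/2})L^2+C\ell/n$. Otherwise suppose, by symmetry, that column $l$ is in the spike.

- If $\theta_\infty=0$, the term vanishes.
- If $\theta_h<2\theta_\infty$, it is at most $C\theta_\infty\ell\|\Gamma\|\lesssim\varepsilon_n$.
- If $\theta_h\ge2\theta_\infty>0$, Proposition 2(b) bounds it by $O_P(n^{-1/2})L\{\theta_\infty\ell(1+\|\Gamma\|)\}^{1/2}$, which is $O_P(n^{-1/2})L$ by (A11).

The $O_P$ factors do not depend on $j$ or $k$, so
$$
\max_{j,k}|\lambda_j^T\Gamma\lambda_k|\le O_P(n^{-1/2})(1+L^2)+C\varepsilon_n.
$$
Taking $j=k$ in (A10) gives $L^2\le C+o_P(1)(1+L^2)$, whence $L\lesssim1$. Since $n^{-1/2}=o(\varepsilon_n)$, the first statement follows from (A10).

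For the lower bound, fix $\Lambda_0$. Consider the $p$ matrices $\Sigma_0$ obtained from $\sigma_-^2I$ by adding $\kappa(\log p/n)^{1/2}$ to one diagonal entry. The resulting covariance matrices are separated by this amount in the sup-norm. The Kullback–Leibler divergences between the laws of the data are at most $C\kappa^2\log p$. For a small constant $\kappa$, Fano's inequality gives the second statement.

If $p<\ell^6$, Lemma 1(a) gives $\max_i|\mu_i-1|\lesssim p^{1/2}\varepsilon_n$. The last statement follows because $|\Omega_{jk}-\Omega_{0jk}|\le(\Omega_{0jj}\Omega_{0kk})^{1/2}\max_i|\mu_i-1|$. $\square$

**Proof of Lemma 3.** All $o(\cdot)$ terms are in probability. Proposition 3 gives $\Phi\le K^*+C\ell\lesssim d\ell$, and hence $\|\eta\|^2\lesssim n\ell$.

*Error variances.* Let $B=\{h:\theta_h>\ell^2/d\}$, and let the subscript $B$ select columns. These columns are in the slab, so Proposition 2(a) gives $U_B^TU_B/p=I+o(1)$. The others satisfy $\|W_{B^c}\|^2\lesssim n\ell^3/d$. Let $P_\perp$ project onto the orthogonal complement of the columns of $\eta_0$. Then
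$$
P_\perp W_BU_B^T=P_\perp(M-M_0)-P_\perp W_{B^c}U_{B^c}^T.
$$
By Lemmas 1(c) and 2, and since $N/p=n/d$, we obtain $\|P_\perp W\|^2\lesssim n\ell^4/d$. As $M_j=Wu_j$, Proposition 1 gives $\max_j\|P_\perp M_j\|^2\lesssim n\ell^5/d=o(n)$.

By Lemma 2 and then Proposition 1, uniformly in $j$,
$$
M_j^TM_0\Lambda_0/(np)=M_j^TM\Lambda_0/(np)+o(1)=\lambda_{0j}^T\Lambda_0^T\Lambda_0/p+o(1).
$$
Thus $\eta_0^TM_j/n=\lambda_{0j}+o(1)$. Since $\eta_0^T\eta_0/n\to I$, we get $\|M_j\|^2/n=\|\lambda_{0j}\|^2+o(1)$ uniformly. The diagonal entries in Proposition 1 now give $\|\Sigma-\Sigma_0\|_\infty=o(1)$.

*The general bound.* In (A7), the matrix $M_0\Sigma^{-1/2}A$ has rank at most $H_0$. Therefore
$$
s_{H_0+1}(M)\le\|\Sigma\|^{1/2}\big(\|\mathcal E\Sigma^{-1/2}\|+\|ZA^{1/2}\|\big)\le\{3\sigma_++o(1)\}N^{1/2}. \tag{A12}
$$
Since $d\,x_i=s_i(M)^2/N$, this proves the lemma with $\delta=9\sigma_+^2$. Assume from now on that $d/N\to0$.

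*Orthogonality of the longer factor.* Let $F$ be whichever of $\eta$ and $U$ has $N$ rows, and let $F'$ be the other. We check that every $z_i$ is bounded.

- If $c_{(i)}=1$ and $z_i>1$, then $K_i(1)\le b_\theta/x_i\le b_\theta/\theta_{(i)}$. So (2) gives $r(z_i)\lesssim\ell$, and $z_i=1+o(1)$ by (1).
- If $c_{(i)}=0$ and $i>H_0$, then $z_i\lesssim1$ by (A12).
- If $c_{(i)}=0$ and $i\le H_0$, then $z_i\gtrsim d/\ell^2\ge\ell^4$. By (1) and (2), this contradicts $\Phi\lesssim d\ell$.

By (A9), the convexity of $\phi\circ\exp$, and (1),
$$
\psi(F')+\frac dN\psi(F)\ge d\sum_i\phi(z_i^{1/2})\ge\sum_i\Big\{r(z_i)-\frac d2(z_i^{1/2}-1)^2\Big\}.
$$
Also, (2) gives $\psi(F')+\psi(F)\le\sum_ir(z_i)+C\ell$. Subtracting yields $\psi(F)\lesssim d$, so that $F^TF/N=I+o(1)$.

*The surplus singular value.* We treat both orientations together, by setting
$$
(X,X_0,F_0,\tilde{\mathcal E},\varsigma_j)=\begin{cases}(W,\ \eta_0,\ \Lambda_0,\ \mathcal E,\ \sigma_j),&p>n,\\ (\Sigma^{-1/2}\Lambda,\ \Sigma^{-1/2}\Lambda_0,\ \eta_0,\ \Sigma^{-1/2}\mathcal E^T,\ 1),&p<n.\end{cases}
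$$
The singular values of $X_0$ are of order $d^{1/2}$, those of $F_0$ are of order $N^{1/2}$, and $\|XF^T-X_0F_0^T\|^2\lesssim N\ell$. Moreover, $s_i(M)^2$ is of the same order as $Ns_i(X)^2$. Hence $\|X\|^2\lesssim d$ and $\tau=s_{H_0+1}(X)^2\lesssim1$. It remains to show that $\tau=o(1)$.

Let $v$ and $w$ be the corresponding unit singular vectors, so that $Xv=\tau^{1/2}w$. Then
$$
\|X_0F_0^TFv\|/N\le\|X(F^TF/N)v\|+C\ell^{1/2}=o(d^{1/2}),
$$
and so $\|F_0^TFv\|=o(N)$.

The Gaussian full conditional of $F$ gives $Fv=f+f'$, where
$$
f_j=\kappa_j(F_0\beta)_j,\qquad f_j'=\kappa_jw^T\tilde{\mathcal E}_j+\frac{\varsigma_j\zeta_j}{(\tau+\varsigma_j^2)^{1/2}},\qquad\kappa_j=\frac{\tau^{1/2}}{\tau+\varsigma_j^2},\qquad\beta=X_0^Tw.
$$
Here $\tilde{\mathcal E}_j$ is the $j$th column of $\tilde{\mathcal E}$, and the $\zeta_j$ are independent standard Gaussian variables, independent of $(X,\Sigma,\eta_0,\mathcal E)$. We have
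$$
\|\tilde{\mathcal E}\,\mathrm{diag}(\kappa_j)F_0\|=o(N),\qquad\Big\|\sum_j\kappa_j^2(\tilde{\mathcal E}_j\tilde{\mathcal E}_j^T-\varsigma_j^2I)\Big\|=o(N). \tag{A13}
$$
To see this, replace $\Sigma$ by $\Sigma_0$ in $\tilde{\mathcal E}$ and $\varsigma_j$. The error is $o(N)$, because $\|\Sigma-\Sigma_0\|_\infty=o(1)$ and $\|\tilde{\mathcal E}\|^2+\|F_0\|^2\lesssim N$. For a fixed value of $\tau$, both norms are then $O_P\{(dN)^{1/2}\}$, by Bernstein's inequality on a net of the unit sphere in $\mathbb R^d$. Finally, both norms divided by $N$ are uniformly Lipschitz in $\tau^{1/2}$, so a finite grid makes the convergence uniform over bounded $\tau$.

From (A13), and Chebyshev's inequality for the terms in $\zeta_j$,
$$
\|F_0^Tf'\|=o(N),\qquad\frac{\|f'\|^2}N=1-\frac1N\sum_j\frac{\tau^2}{(\tau+\varsigma_j^2)^2}+o(1).
$$
Hence $\|F_0^T\mathrm{diag}(\kappa_j)F_0\beta\|=\|F_0^Tf\|=o(N)$. All the $\kappa_j$ are of order $\tau^{1/2}$, so $\tau^{1/2}\|\beta\|=o(1)$ and $\|f\|^2=o(N)$. It follows that $\|f'\|^2/N=\|Fv\|^2/N+o(1)=1+o(1)$. Comparison with the last display gives $\tau=o(1)$. $\square$

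**Proof of Theorem 2.** Put $f(\xi)=N\xi-(N-d)\log\xi$, so that
$$
2r(z)=-d\log z-d-N+\min_{\xi>0}\{dz/\xi+f(\xi)\}.
$$
The infimum of $f$ is at $\xi_0=1-d/N$, as a limit if $d=N$, and $f'\le N$. Take $\xi=\xi_0$ if $N\ge2d$, and $\xi=\xi_0+(dz/N)^{1/2}$ otherwise. This shows that
$$
2r(z)/d=r_0-\log z+r_1(z),\qquad0\le r_1(z)\le g(z),
$$
where $r_0$ does not depend on $z$. With $t_n=d\theta_\infty$ and $\delta_i=d\,x_i$, it follows that
$$
\Delta_i:=\frac2d\{K_i(1)-K_i(0)\}=\min_{t'>0}\Big\{\log\frac{t'}{t_n}+\frac{2b_\theta}{t'}+r_1(\delta_i/t')\Big\}-r_1(\delta_i/t_n).
$$
The minimum of $\log t'+2b_\theta/t'$ is $\log(2eb_\theta)$, attained at $t'=2b_\theta$. Hence
$$
\log(2eb_\theta/t_n)-g(\delta_i/t_n)\le\Delta_i\le\log(2eb_\theta/t_n)+g\{\delta_i/(2b_\theta)\}. \tag{A14}
$$
For $i\le H_0$ we have $K_i(1)\lesssim1$, whereas $K_i(0)\gtrsim d$ by (1), since $x_i/\theta_\infty\ge2-o(1)$. For these indices $\Delta_i$ is negative and bounded away from zero.

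In case (i), Lemma 3 and (A14) show that $\Delta_i$ is positive and bounded away from zero for $i>H_0$. Every label vector other than the one with ones exactly in positions $1,\dots,H_0$ then costs at least $K^*+d/C$. But (2) gives $\sum_iK_i(c_{(i)})\le K^*+C\ell$, and $\ell=o(d)$. Therefore $H^*=H_0$.

In case (ii), by passing to subsequences we may suppose that $t_n\le\ell^2$ for all $n$ or that $t_n>\ell^2$ for all $n$. In the first situation, Lemma 3 and (A14) show that $\Delta_i$ is negative and bounded away from zero for $i>H_0$. In the second, Lemma 2 gives $\delta_i\lesssim\ell$ for $i>H_0$, and the choice $t'=\ell$ yields $\Delta_i\le C-\log\ell\to-\infty$.

In both situations, changing any label from zero to one saves at least $d/C$. A vector with two or more zeros remains admissible after such a change, so it costs at least $K^*+d/C$ and is excluded by (2). Hence $H^*=H-1$. $\square$
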